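\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Non-reconstruction for colourings of trees.\\ A proof by pairing lists.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix the colour of the root of a $d$-ary tree and extend it to a random proper $k$-colouring.
For fixed $\epsilon>0$, large $d$ and $k\geq(1+\epsilon)d/\ln d$, it is known that distant levels
forget the colour of the root. Efthymiou asked for a combinatorial reason for this
\emph{non-reconstruction}, and proposed a local coupling for $k\geq(3+\epsilon)d/\ln d$.

We give a short, self-contained proof for large $d$ and all $k\geq(1+\epsilon)d/\ln d$.
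We pair each list of colours of $d$ siblings with the list obtained by exchanging two colours.
One double count then shows that the Hellinger distance contracts every two levels.
A greedy matching turns this into a bijection between the colourings with two different root
colours. The bijection is local, in that it reads and changes the colouring only down to a random
depth, which exceeds $2j$ with probability at most $d^{-\epsilon j/(3+3\epsilon)}$.

We also show that, for $2\leq k\leq d$, a coupling that advances a fixed number of levels at a time
cannot make the probability of disagreement vanish. In particular, the two-level coupling proposed
by Efthymiou cannot do so.
\end{abstract}

\section{Introduction}

In a broadcasting process the root of a tree passes a noisy copy of its spin to each child, the
children do the same, and so on. The reconstruction problem asks whether the spins far from the
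root still say something about the spin of the root. It is studied in statistical physics, in
phylogenetics and in the theory of random constraint satisfaction problems, see e.g.\ \cite{EKPS,MP}.

For proper $k$-colourings of the $d$-ary tree the answer changes at $k\sim d/\ln d$.
Efthymiou \cite{Eft} looked for a combinatorial account of the non-reconstruction side. His aim was
a mapping from the colourings with one root colour to those with another, which is decided locally
and which usually leaves the distant levels untouched. The main result of \cite{Eft} asserts that
such a coupling exists, and hence that non-reconstruction holds, for $k\geq(3+\epsilon)d/\ln d$ and
large $d$.

In this work we obtain such a mapping with $1+\epsilon$ in place of $3+\epsilon$. The whole
analysis is one linear inequality, valid for all $d$ and $k$. It needs no concentration bounds, no
exceptional events and no recursion for the posterior distribution of the root.

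Our mapping differs from the one in \cite{Eft} in one important respect. It inspects a random
number of levels, two with probability close to one, whereas the coupling in \cite{Eft} always
advances by exactly two. We show that no fixed number of levels can work when $k\leq d$.

\subsection{The model and the known threshold}

Let $d\geq1$ and $k\geq 2$, and let $T$ be the complete $d$-ary tree of height $h$ with root $r$.
We write $L_\ell$ for the set of vertices at distance $\ell$ from $r$, and $T_\ell$ for the subtree
on $L_0\cup\dots\cup L_\ell$. In the \emph{$k$-colouring model} the children of a vertex of colour
$a$ choose their colours independently and uniformly from $[k]\setminus\{a\}$. We let $\mu_a$ be the
law of the resulting colouring when $r$ has colour $a$. Its projection on $T_\ell$ is uniform over
the set $\Omega^a_\ell$ of proper colourings of $T_\ell$ that give $r$ the colour $a$.

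\begin{definition}
Write $\|\mu_c-\mu_q\|_{L_\ell}$ for the total variation distance between the laws of the colouring
of $L_\ell$ under $\mu_c$ and under $\mu_q$. The model has \emph{non-reconstruction} if
$\|\mu_c-\mu_q\|_{L_h}\to0$ as $h\to\infty$, for all $c,q\in[k]$.
\end{definition}

For fixed $\epsilon>0$ and large $d$ there is reconstruction when $k\leq(1-\epsilon)d/\ln d$
\cite{MP,Sem}, and non-reconstruction when $k\geq(1+\epsilon)d/\ln d$. We know of three earlier
routes to the second statement.

Bhatnagar, Vera, Vigoda and Weitz \cite{BVVW} prove a tail bound for a recursively defined class of
``unbiasing'' boundary conditions, and follow it with a downward and an upward coupling. They obtain
decay at rate $d^{-\Omega(h)}$. Their method is extended to Galton--Watson trees in \cite{EftGW}.
Sly \cite{Sly} analyses the posterior distribution of the root in two regimes, far from uniform and
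close to uniform, and reaches $d\leq k(\ln k+\ln\ln k+1-\ln2-o(1))$.

The most direct route is that of Gu and Polyanskiy \cite{GP}. They show that each level multiplies
the mutual information by at most $d\eta$, where $\eta=\ln(k/(k-1))/\ln k$. The work there lies in
finding $\eta$, through a constrained optimisation over the distributions on $[k]$. For
$k\sim(1+\epsilon)d/\ln d$ the factor $d\eta$ tends to $1/(1+\epsilon)$, so this criterion does not
give the rate $d^{-\Omega(h)}$ stated in \cite{Eft}.

We use none of these results. We prove the following, which is restated precisely in Theorems
\ref{thm:valid} and \ref{thm:main}.

\medskip\noindent
{\bf Main Result:} Let $\epsilon>0$ be fixed, let $d$ be sufficiently large and let
$k\geq(1+\epsilon)d/\ln d$. For any two colours $c\neq q$, a greedy matching gives a bijection
$\Phi:\Omega^c_h\to\Omega^q_h$ with the following property. If $X\sim\mu_c$ and $\ell\leq h$, then
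with probability at least
\[
1-d^{-\frac{\epsilon}{3(1+\epsilon)}\lfloor \ell/2\rfloor}
\]
the bijection reads $X$ only on $T_\ell$ and changes no colour on the levels $\ell,\dots,h$.
In particular, the model has non-reconstruction.

\paragraph{Notation.} We set $[k]=\{1,\dots,k\}$ and $t^+=\max\{t,0\}$. The restriction of a
colouring $X$ to a set $A$ of vertices is $X(A)$. Throughout, $c$ and $q$ are distinct colours. In a
coupling of $X\sim\mu_c$ and $Y\sim\mu_q$, the number of vertices $v\in L_\ell$ with $X(v)\neq Y(v)$
is $W_\ell$.

\subsection{Further context: sampling and locality}

The question in \cite{Eft} was motivated by an algorithm that samples colourings of a sparse random
graph by inserting the edges one at a time and repairing the colouring after each insertion
\cite{EftSamp}. Galanis and Zhang \cite{GZ} recently took this approach down to $k\geq d/\ln d$, for
large $d$, using weighted local resampling and Sly's theorem. We make no claim about the running
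time of our bijection.

It is natural to ask for a repair rule that moves down the tree in blocks of fixed depth. Say that a
coupling has \emph{step $b$} if the following holds for every multiple $\ell$ of $b$ with
$0\leq\ell\leq h-b$. Conditional on the pair $(X(T_\ell),Y(T_\ell))$, each of $X$ and $Y$ continues
over the next $b$ levels according to its own broadcasting law. Such couplings fail for $k\leq d$.

\begin{proposition}\label{prop:obstruction}
Let $2\leq k\leq d$.
\begin{enumerate}
\item[(a)] Every coupling of $\mu_c$ and $\mu_q$ has $E[W_\ell]\geq (d/(k-1))^\ell$ for all
$\ell\leq h$.
\item[(b)] For each $b\geq1$ there is $\delta=\delta(b,d,k)>0$ such that, whenever $b$ divides $h$,
every coupling with step $b$ has $\Pr[W_h>0]\geq\delta$.
\end{enumerate}
\end{proposition}

\noindent
The proof is in Section \ref{sec:obstruction}. The Main Result does not depend on it.

\begin{remark}
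The coupling in \cite{Eft} is designed to have step $2$, and Proposition 1 there asserts that
$E[W_\ell]$ decays exponentially. By (a), that assertion is false. An error occurs in Lemma 9 of
\cite{Eft}, which bounds $E[1+Z]$ by $2.3/\pi$, where $Z$ is the position of a simple random walk
started at $0$ and stopped at a bounded stopping time. By optional stopping, $E[1+Z]=1$.
The conclusions drawn in \cite{Eft} about the \emph{probability} of a disagreement and about
non-reconstruction do hold for the coupling we give here.
\end{remark}

\subsection{An informal description of the argument}

If we couple the two processes vertex by vertex, one disagreement produces on average
$(d/(k-1))^2$ disagreements two levels further down. For $k$ of order $d/\ln d$ this is of order
$\ln^2d$. By Proposition \ref{prop:obstruction} this number cannot be reduced. We show instead that
each disagreement carries very little information.

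Take a child $v$ of the root. Hide its colour and look at the list $S$ of the colours of its
children. If $S$ contains both of $c,q$, or neither, it is equally likely in the two processes.
Suppose that $S$ contains $c$ but not $q$, and that it misses $f$ colours in all. Let $\bar S$ be the
list with $q$ written in place of $c$. Counting the colours available to $v$, the odds of $S$ against
$\bar S$ are
\[
f:(f-1)\quad\text{if the root has colour $c$,}\qquad\qquad
(f-1):f\quad\text{if the root has colour $q$.}
\]
So the root acts on its grandchildren only through nearly fair coins. In squared Hellinger distance
this gains a factor $1/f$ over the count of disagreements. Typically $f$ is about $ke^{-d/k}$. For
$k\geq(1+\epsilon)d/\ln d$ this is at least a fixed power of $d$, which outweighs $\ln^2d$.

\begin{remark}
The idea of working with lists two levels below the root, and of singling out those that contain
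exactly one of $c,q$, comes from \cite{Eft}. Missing colours are also central in \cite{BVVW}.
The scheme of using a divergence that is subadditive over subtrees and contracted by noise is well
established \cite{EKPS,FK,JKLM,GP}, as is the fact that a coin of bias $\theta$ contracts information
by $\theta^2$. The properties of the Hellinger distance in Lemma \ref{lem:hellinger} are standard.
The matching in Section \ref{sec:coupling} is a counting form of Griffeath's maximal coupling of
Markov chains \cite{Gri}. Our contribution is the two-level contraction in Section \ref{sec:decay}.
\end{remark}

\section{Coupling}\label{sec:coupling}

\subsection{Preliminaries}

The sets $\Omega^c_\ell$ and $\Omega^q_\ell$ have the same size, $N_\ell=(k-1)^{|T_\ell|-1}$. We fix
the breadth-first order of the vertices and order colourings lexicographically. The \emph{boundary}
of a colouring $\sigma$ of $T_\ell$ is $\sigma(L_\ell)$. Two proper colourings of $T_\ell$ with the
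same boundary can be extended to the next level in exactly the same ways.

\subsection{The matching}

We build partial matchings $\mathcal M_\ell$ between $\Omega^c_\ell$ and $\Omega^q_\ell$ in which
partners have the same boundary. Start with $\mathcal M_0=\emptyset$ and do the following for
$\ell=1,\dots,h$.

\medskip\noindent
{\bf Round $\ell$:}\\[-6pt]
\rule{\textwidth}{1pt}
\begin{enumerate}
\item Extend the two members of each pair of $\mathcal M_{\ell-1}$ to $L_\ell$ identically, in every
proper way. Put all the resulting pairs in $\mathcal M_\ell$.
\item For each $x\in[k]^{L_\ell}$, list in order the unmatched members of $\Omega^c_\ell$ with boundary
$x$, and likewise those of $\Omega^q_\ell$. Match first with first, second with second, and so on,
until one side runs out. Add these pairs to $\mathcal M_\ell$.
\end{enumerate}
\vspace{-8pt}
\rule{\textwidth}{1pt}

\medskip\noindent
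After round $h$, equally many colourings are unmatched on the two sides. Matching them in order
completes $\mathcal M_h$ to a bijection $\Phi:\Omega^c_h\to\Omega^q_h$. Take $X\sim\mu_c$ and set
$Y=\Phi(X)$. Let $R$ be the least $\ell\leq h$ such that $X(T_\ell)$ is matched in $\mathcal M_\ell$,
with $R=\infty$ if there is none.

\begin{theorem}\label{thm:valid}
For all $d\geq1$ and $k\geq2$, the colouring $Y$ has law $\mu_q$. Moreover, for every $\ell\leq h$:
\begin{enumerate}
\item[(i)] $X(T_\ell)$ determines whether $R\leq\ell$. If $R\leq\ell$, then $X(T_\ell)$ also determines
$Y(T_\ell)$, by a rule that does not depend on $h$, and $X=Y$ on the levels $\ell,\dots,h$.
\item[(ii)] $\Pr[R>\ell]=\|\mu_c-\mu_q\|_{L_\ell}$.
\end{enumerate}
\end{theorem}

\begin{proof}
A bijection carries the uniform distribution to the uniform distribution, so $Y\sim\mu_q$.
By step 1, a matched pair is extended identically in all later rounds. Hence $R\leq\ell$ if and only
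if $X(T_\ell)$ is matched in $\mathcal M_\ell$. In that case $Y$ consists of the partner of
$X(T_\ell)$, which has the same boundary, followed by the remaining levels of $X$. This is (i).

Let $Z_a(x)$ be the number of members of $\Omega^a_\ell$ with boundary $x$. Partners have the same
boundary and step 2 exhausts one side. So exactly $(Z_c(x)-Z_q(x))^+$ members of $\Omega^c_\ell$ with
boundary $x$ are unmatched in $\mathcal M_\ell$. Summing over $x$ and dividing by $N_\ell$ gives (ii).
\end{proof}

The next proposition is the only estimate that we need. It is proved in Section \ref{sec:decay}.

\begin{proposition}\label{prop:decay}
For all $d\geq1$, $k\geq2$ and $\ell\leq h$,
\[
\|\mu_c-\mu_q\|_{L_\ell}^2\leq 2\rho^{\lfloor\ell/2\rfloor},
\qquad\text{where}\quad
\rho=\frac{d^2}{(k-1)^3}\left(\frac{k}{k-1}\right)^{d-1}.
\]
\end{proposition}

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there is $d_0$ such that, for all $d\geq d_0$, $k\geq(1+\epsilon)d/\ln d$ and
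$\ell\leq h$, the above coupling satisfies
\[
\Pr[X(L_\ell)\neq Y(L_\ell)]\;\leq\;\Pr[R>\ell]\;=\;\|\mu_c-\mu_q\|_{L_\ell}
\;\leq\; d^{-\frac{\epsilon}{3(1+\epsilon)}\lfloor\ell/2\rfloor}.
\]
In particular, the $k$-colouring model on the $d$-ary tree has non-reconstruction.
\end{theorem}

\begin{proof}
The first two relations come from Theorem \ref{thm:valid}. The last one is trivial for $\ell<2$.
As $d\to\infty$, uniformly over $k\geq(1+\epsilon)d/\ln d$,
\[
\rho\leq\frac{d^2}{(k-1)^3}\,e^{d/(k-1)}\leq d^{-1+\frac1{1+\epsilon}+o(1)}
=d^{-\frac{\epsilon}{1+\epsilon}+o(1)}.
\]
Thus $\sqrt{2\rho}\leq d^{-\epsilon/(3+3\epsilon)}$ for large $d$. For $\ell\geq2$, Proposition
\ref{prop:decay} bounds the distance by $(\sqrt{2\rho})^{\lfloor\ell/2\rfloor}$.
\end{proof}

\begin{remark}
For $k\geq3d/\ln d$ we may take $\epsilon=2$, and the bound is $d^{-(2/9)\lfloor\ell/2\rfloor}$. The
bound stated in \cite{Eft} has a constant below $1/10$ in place of $2/9$. On the other hand, our
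condition $\rho<1$ locates the threshold only to first order. The conditions in \cite{Sly,GP} have
better lower order terms.
\end{remark}

\section{Proof of Proposition \ref{prop:decay}}\label{sec:decay}

For nonnegative functions $P,Q$ on a finite set, the squared Hellinger distance is
\[
D(P,Q)=\sum_x\left(\sqrt{P(x)}-\sqrt{Q(x)}\right)^2 .
\]
Note that $D(tP,tQ)=tD(P,Q)$ for $t\geq0$. We use four elementary properties, which are proved in
Section \ref{sec:hellinger}.

\begin{lemma}\label{lem:hellinger}
For nonnegative functions, and for $a,b\geq0$ with $a+b>0$:
\begin{enumerate}
\item[(a)] $D(\sum_iP_i,\sum_iQ_i)\leq\sum_iD(P_i,Q_i)$;
\item[(b)] $D(aP+bQ,\,bP+aQ)\leq\frac{(a-b)^2}{a+b}\,D(P,Q)$.
\end{enumerate}
For probability distributions:
\begin{enumerate}
\item[(c)] $D(\bigotimes_iP_i,\bigotimes_iQ_i)\leq\sum_iD(P_i,Q_i)$;
\item[(d)] $\|P-Q\|_{TV}^2\leq D(P,Q)\leq2$.
\end{enumerate}
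\end{lemma}

Let $P_a$ be the law of the colouring of $L_\ell$ under $\mu_a$, and put $D_\ell=D(P_c,P_q)$.
By (d), it suffices to prove that
\begin{equation}\label{eq:target}
D_{\ell+2}\leq\rho\,D_\ell\qquad\text{for }0\leq\ell\leq h-2.
\end{equation}
A \emph{list} is an element $S$ of $[k]^d$. Let $m_c(S)$ be the number of its entries equal to $c$,
and let $f(S)$ be the number of colours missing from it. Put
$P_S=P_{S(1)}\otimes\dots\otimes P_{S(d)}$.

\paragraph{Hiding a child.}
Fix a child $v$ of $r$. Let $Q_a$ be the law, under $\mu_a$, of the colouring of the descendants of
$v$ in $L_{\ell+2}$. The subtrees of the $d$ children of $r$ are coloured independently and with the
same law, so (c) gives
\begin{equation}\label{eq:children}
D_{\ell+2}\leq d\cdot D(Q_c,Q_q).
\end{equation}
Under $\mu_a$, each admissible colouring of $v$ and its children has probability $(k-1)^{-(d+1)}$. If
the children receive the list $S$, then $v$ may have any colour other than $a$ that is missing from
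$S$. Writing $n_a(S)$ for the number of these colours, we get
\begin{equation}\label{eq:mixture}
Q_a=\frac1{(k-1)^{d+1}}\sum_{S}n_a(S)\,P_S .
\end{equation}

\paragraph{Pairing the lists.}
We compare the sums in \eqref{eq:mixture} for $a=c$ and $a=q$, splitting them into groups of terms by
means of (a). A list that contains both or neither of $c,q$ has $n_c(S)=n_q(S)$, so it contributes
zero. The other lists form pairs $\{S,\bar S\}$, where $c\in S$, $q\notin S$, and $\bar S$ is obtained
from $S$ by replacing each $c$ with $q$. For such a pair, with $f=f(S)\geq1$,
\[
n_c(S)=n_q(\bar S)=f,\qquad\qquad n_q(S)=n_c(\bar S)=f-1.
\]
The products $P_S$ and $P_{\bar S}$ have the same factors except in $m_c(S)$ places, where one has
$P_c$ and the other has $P_q$. By (b) and then (c), the pair contributes
\[
D\big(fP_S+(f-1)P_{\bar S},\;(f-1)P_S+fP_{\bar S}\big)
\leq\frac{D(P_S,P_{\bar S})}{2f-1}\leq\frac{m_c(S)}{f(S)}\,D_\ell .
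\]
Summing over the pairs, we obtain
\begin{equation}\label{eq:pairs}
D(Q_c,Q_q)\leq\frac{K}{(k-1)^{d+1}}\,D_\ell,
\qquad\text{where}\quad K=\sum_{S:\,q\notin S}\frac{m_c(S)}{f(S)}.
\end{equation}

\paragraph{A double count.}
By symmetry, $K$ is the same for all $k(k-1)$ ordered pairs $(c,q)$ of distinct colours. Add up these
$k(k-1)$ sums. A list with no missing colour does not occur. Any other list $S$ contributes
\[
\sum_{q\notin S}\frac1{f(S)}\sum_{c\neq q}m_c(S)=d .
\]
Hence $k(k-1)K\leq d\,k^d$. Together with \eqref{eq:children} and \eqref{eq:pairs}, this gives
\[
D_{\ell+2}\leq \frac{d}{(k-1)^{d+1}}\cdot\frac{d\,k^{d-1}}{k-1}\,D_\ell=\rho\,D_\ell ,
\]
which is \eqref{eq:target}. \qed

\section{The remaining proofs}

\subsection{Proof of Lemma \ref{lem:hellinger}}\label{sec:hellinger}

(a) We have $D(P,Q)=\sum_x(P+Q-2\sqrt{PQ})$. By Cauchy--Schwarz,
$\sqrt{(\sum_iP_i)(\sum_iQ_i)}\geq\sum_i\sqrt{P_iQ_i}$ at every point.

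\smallskip\noindent
(b) Let $s=P(x)$ and $t=Q(x)$, not both zero. By Cauchy--Schwarz,
$\sqrt{a+b}\,\sqrt{as+bt}\geq a\sqrt s+b\sqrt t$. Adding the same inequality with $a$ and $b$
exchanged gives $\sqrt{as+bt}+\sqrt{bs+at}\geq\sqrt{a+b}\,(\sqrt s+\sqrt t)$. Therefore
\[
\left(\sqrt{as+bt}-\sqrt{bs+at}\right)^2
=\frac{(a-b)^2(s-t)^2}{\left(\sqrt{as+bt}+\sqrt{bs+at}\right)^2}
\leq\frac{(a-b)^2}{a+b}\left(\sqrt s-\sqrt t\right)^2,
\]
and we sum over $x$.

\smallskip\noindent
(c) With $A_i=\sum_x\sqrt{P_i(x)Q_i(x)}\in[0,1]$, the claim reads
$2(1-\prod_iA_i)\leq2\sum_i(1-A_i)$, which is the union bound.

\smallskip\noindent
(d) By Cauchy--Schwarz, $(\sum_x|P-Q|)^2\leq D(P,Q)\sum_x(\sqrt P+\sqrt Q)^2\leq4D(P,Q)$. Also
$D(P,Q)\leq\sum_x(P+Q)=2$. \qed

\medskip\noindent
This completes the proof of the Main Result.

\subsection{Proof of Proposition \ref{prop:obstruction}}\label{sec:obstruction}

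(a) If a vertex has colour $c$ with probability $p$, then each of its children has colour $c$ with
probability $(1-p)/(k-1)$. By induction, for $u\in L_\ell$,
\begin{equation}\label{eq:marginal}
\Pr[X(u)=c]-\Pr[Y(u)=c]=\left(\frac{-1}{k-1}\right)^{\ell}.
\end{equation}
So $\Pr[X(u)\neq Y(u)]\geq(k-1)^{-\ell}$ in any coupling. Sum over the $d^\ell$ vertices of $L_\ell$.

\smallskip\noindent
(b) Put $\lambda=(d/(k-1))^b>1$ and $\gamma=(1+\lambda)/2$. Let $\ell\leq h-b$ be a multiple of $b$, and
condition on values of $X(T_\ell)$ and $Y(T_\ell)$ with $W_\ell=n\geq1$. Let $v_1,\dots,v_n$ be the
disagreeing vertices of $L_\ell$, and let $c_i=X(v_i)$. For a colouring $\sigma$, let $G(\sigma)$ be the
sum over $i$ of the number of descendants of $v_i$ in $L_{\ell+b}$ to which $\sigma$ gives the colour
$c_i$. Set $\Delta=(-1)^b(G(X)-G(Y))$.

Then $\Delta\leq W_{\ell+b}$ and $\Delta\leq d^bn$. Applying \eqref{eq:marginal} below each $v_i$ gives
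$E[\Delta]=\lambda n$. Since $E[\Delta]\leq\gamma n+d^bn\Pr[\Delta\geq\gamma n]$, we get
\[
\Pr[W_{\ell+b}\geq\gamma n]\geq p_0,\qquad\text{where}\quad p_0=(\lambda-\gamma)d^{-b}>0 .
\]
Each of $G(X)$ and $G(Y)$ is a sum of $n$ independent variables with values in $[0,d^b]$, so each has
variance at most $nd^{2b}/4$. However they are coupled, $\mathrm{Var}(\Delta)\leq nd^{2b}$. By
Chebyshev's inequality,
\[
\Pr[W_{\ell+b}\geq\gamma n]\geq1-C/n,\qquad\text{where}\quad C=d^{2b}/(\lambda-\gamma)^2 .
\]
Start from $W_0=1$ and apply these two bounds block by block. The probability that
$W_{jb}\geq\gamma^j$ for all $j\leq h/b$ is at least
\[
\delta=\prod_{j\geq0}\max\{p_0,\;1-C\gamma^{-j}\}.
\]
This product is positive because $p_0>0$ and $\gamma>1$, and it does not depend on $h$. \qed

\end{document}
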